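\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title[The worst-case Berry--Ess\'een bound for the drift MLE]{The worst-case Berry--Ess\'een bound for the studentized drift MLE of Ornstein--Uhlenbeck processes with stationary-increment Gaussian noise}
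\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Ornstein--Uhlenbeck process with drift parameter $\theta$ starts at zero and is observed continuously on $[0,T]$. Its noise is a continuous centered Gaussian process with stationary increments and known covariance, of which we assume only that the likelihood exists. We prove a Berry--Ess\'een bound with an absolute constant for the studentized maximum likelihood estimator, and we determine the worst case over all such noises. The largest Kolmogorov distance to the normal law is asymptotic to an explicit constant times $\log(\theta T)/\sqrt{\theta T}$ as $\theta T\to+\infty$, and to $\frac2\pi(\theta T)^2e^{-|\theta|T}$ as $\theta T\to-\infty$. In the first regime the largest coverage error of a two-sided confidence interval has exact order $\log^2(\theta T)/(\theta T)$. For fractional Brownian motion and $\theta>0$ the Kolmogorov distance is at most $C/\sqrt{\theta T}$, with one constant for all Hurst indices $H\in(0,1)$.
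\end{abstract}

\maketitle

\section{Introduction}

How much of the accuracy of classical inference survives when the noise of a stochastic differential equation has memory? The usual test case for this question is the Ornstein--Uhlenbeck equation
\begin{equation}\label{model}
\dif X_t=-\theta X_t\,\dif t+\dif G_t,\qquad X_0=0,\quad 0\le t\le T,
\end{equation}
where $\theta\in\R$ is to be estimated from the path of $X$. In this paper a \emph{noise} is a centered Gaussian process $G=(G_t)_{t\ge0}$, not identically zero, with $G_0=0$, continuous paths and stationary increments. Its variance function $v(t)=\E G_t^2$ is known. The main example is fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$.

For fBm and $\theta>0$, a least squares estimator based on the Skorohod integral was introduced in \cite{HN} and studied further in \cite{HNZ}. Chen, Kuang and Li \cite{CKL} applied an inequality of Kim and Park \cite{KP} to bound its Kolmogorov distance to the normal law for $H\in[\frac12,\frac34]$. Their rate is $T^{-1/2}$ for $H<\frac58$, it slows to $T^{4H-3}$ for $\frac58<H<\frac34$, and it is $1/\log T$ at $H=\frac34$. They also stress that for $H\neq\frac12$ the Skorohod integral depends on the unknown $\theta$, so that the bound does not concern a statistic. Later papers treat $H<\frac12$ \cite{CG}, noises with a covariance close to that of fBm \cite{CZ}, and moment estimators, which are statistics \cite{SV,EC,Do}. The expansion of Tudor and Yoshida \cite{TY} shows that the slow rate $T^{4H-3}$ really occurs for the moment estimator. In all these results the constants, and in general the rates, depend on the noise.

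The maximum likelihood estimator (MLE) is a statistic too. It is asymptotically normal for fBm \cite{KL,BK,BCS} and for the sum of a Brownian motion and an independent fBm \cite{CK}. The proofs rest on detailed information about the innovation kernels of these particular noises. In discrete time, asymptotic normality is known for every stationary Gaussian noise with a log-integrable spectral density \cite{BCK}. For Berry--Ess\'een bounds with Brownian noise see \cite{Bi}.

We ask whether there is a Berry--Ess\'een bound for a statistic that does not depend on the noise at all, and what the best such bound is. We answer both questions for the studentized MLE.

Let $P_\theta$ be the law of $X$ and let $\HH$ be the Cameron--Martin space of $G$ on $[0,T]$. We write $\norm\cdot$ for the norm of $\HH$ and $\ip{h,\cdot}$ for the Wiener integral associated with $h\in\HH$. Put
\[
Vx(t)=\int_0^tx(u)\,\dif u,\qquad \chi_\theta(t)=\int_0^te^{-\theta u}\,\dif u .
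\]
We first describe when a likelihood exists.

\begin{proposition}\label{prop}
Fix a noise $G$ and $T>0$. The laws $P_\theta$, $\theta\in\R$, are either pairwise singular or all equivalent. They are equivalent if and only if $\chi_1\in\HH$. In that case $V$ is a Hilbert--Schmidt operator on $\HH$, the functions $\chi_0$, $v$ and almost surely $VX$ belong to $\HH$, and
\begin{equation}\label{lik}
\log\frac{\dif P_\theta}{\dif P_0}(X)=\frac\theta2\big(T-\ip{\chi_0,X}\ip{v,X}\big)-\frac{\theta^2}2\,\II_T,\qquad \II_T=\norm{VX}^2 .
\end{equation}
\end{proposition}

Let $\GG_T$ be the class of noises for which the laws are equivalent. It contains every fBm and, more generally, every noise whose spectral density satisfies Krein's condition (Remark~\ref{krein}). For $G\in\GG_T$ the MLE and its studentized error are
\[
\hat\theta_T=\frac{T-\ip{\chi_0,X}\ip{v,X}}{2\,\II_T},\qquad S_T=\sqrt{\II_T}\,(\hat\theta_T-\theta).
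\]
For standard Brownian motion, $\hat\theta_T=(T-X_T^2)/(2\int_0^TX_t^2\dif t)$ is the least squares estimator.

Let $Z$ be a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. We study
\[
\Delta=\sup_{z\in\R}\big|P_\theta(S_T\le z)-\Phi(z)\big|,\qquad
\Delta_z=\big|P_\theta(|S_T|\le z)-P(|Z|\le z)\big|\quad(z>0).
\]
The second quantity is the coverage error of the confidence interval $\hat\theta_T\pm z\,\II_T^{-1/2}$. For $\tau\ge0$ put
\[
\psi_1(\tau)=\E\frac{1-Z^2}{\sqrt{1+\tau Z^2}},\qquad
\psi_2(\tau)=\E\frac{Z^4-4Z^2+1}{1+\tau Z^2},\qquad
c_j=\max_{\tau>0}|\psi_j(\tau)| .
\]
Both functions are continuous, vanish at $0$ and at infinity, and have a nonzero derivative at $0$. So the maxima exist and are positive.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following properties.

\textup{(i)} If $\theta T\ge2$, then for all $G\in\GG_T$ and $z>0$,
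\begin{equation}\label{upper}
\Delta\le C\,\frac{\log(\theta T)}{\sqrt{\theta T}},\qquad \Delta_z\le C\,\frac{\log^2(\theta T)}{\theta T}.
\end{equation}
Both bounds are sharp: as $\theta T\to+\infty$, with $z>0$ fixed,
\begin{equation}\label{sharp}
\sup_{G\in\GG_T}\Delta\sim c_1\frac{\log(\theta T)}{\sqrt{4\pi\theta T}},\qquad
\sup_{G\in\GG_T}\Delta_z\sim c_2\,z\varphi(z)\frac{\log^2(\theta T)}{2\theta T}.
\end{equation}

\textup{(ii)} If $\theta T\le-2$, then $\Delta\le C(\theta T)^2e^{-|\theta|T}$ for all $G\in\GG_T$. As $\theta T\to-\infty$,
\begin{equation}\label{sharpneg}
\sup_{G\in\GG_T}\Delta\sim\frac2\pi(\theta T)^2e^{-|\theta|T},
\end{equation}
and Brownian motion attains this asymptotically.
\end{theorem}

Part (i) comes from an Edgeworth expansion whose remainder is uniform over $\GG_T$. The noise enters it through two numbers only. For $\theta\ne0$ define, on $\HH$,
\begin{equation}\label{sa}
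U=(1-\theta V)(1+\theta V)^{-1},\qquad s=\norm U,\qquad a=1-\ip{p,Up},
\end{equation}
where $p$ is a unit vector with $\norm{Up}=s$. We shall see that $s\ge1$ and that $p$ exists.

\begin{theorem}\label{edge}
Let $G\in\GG_T$ and $\theta T\ge2$. Put $n=2\theta T$, $\tau=(s^2-1)/n$ and
\[
\beta=\frac{\E(1+\tau Z^2)^{-1/2}+a\,\psi_1(\tau)}{\sqrt n},\qquad \gamma=\frac{a^2\,\psi_2(\tau)}{n}.
\]
Then, with an absolute constant $C$,
\[
\sup_{z\in\R}\Big|P_\theta(S_T\le z)-\Phi(z)+\varphi(z)\Big(\beta+\frac{\gamma z}2\Big)\Big|\le C\,\frac{\log n}{n}.
\]
\end{theorem}

The noises that we use to attain \eqref{sharp} are very smooth, and they depend on $\theta$ and $T$. In the model of \cite{CKL} the logarithm is absent, and the values $H=\frac58$ and $H=\frac34$ play no role.

\begin{corollary}\label{fbm}
Let $G$ be an fBm. There is an absolute constant $C$ such that
\[
\Delta\le\frac C{\sqrt{\theta T}}\qquad\text{for all }H\in(0,1)\text{ and }\theta T\ge2 .
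\]
For each fixed $H\in(0,1)$, $\Delta\sim(4\pi\theta T)^{-1/2}$ as $\theta T\to+\infty$.
\end{corollary}

These results concern the MLE under continuous observation. They say nothing about the Skorohod estimator for $H\ne\frac12$. Stationarity of the increments cannot be dropped. Indeed, take $G_t=\int_0^te^{-u}\dif W_u$ with $W$ a Brownian motion. Then $e^tX_t$ solves \eqref{model} with noise $W$ and parameter $\theta-1$. At $\theta=1$ the studentized MLE equals $-\int_0^TW\dif W/(\int_0^TW^2\dif t)^{1/2}$, whose law is not normal and does not depend on $T$.

The proof starts from a feature of \cite{CKL}: the kernel in the denominator of their estimator is a multiple of the kernel in the numerator, plus a term of rank one. In the Cameron--Martin geometry a relation of this kind holds for every noise in $\GG_T$, with a term of rank two. It is a form of Sakhnovich's operator identity for difference kernels \cite{Sa}, and the two-dimensional Markov representations in \cite{KL,CK,BCK} are its counterparts in the time domain. It shows that $U$ expands in at most one direction $p$, by a factor $s$ that can be arbitrarily large. Conditioning on the Gaussian coordinate in that direction leaves a quadratic form with a uniformly bounded operator. Studentization then removes the random scale, as it does for explosive autoregressions \cite{An}. What remains is a bias proportional to $a$. The trivial bound $|a|\le1+s$ is too weak to give even a uniform central limit theorem. The main point is that $V$ has no eigenvalues, which forces $|a|\le(2+o(1))\log s$. This is the source of the logarithm and of the sharp constants.

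Section~\ref{prelim} collects the tools. Proposition~\ref{prop} is proved in Section~\ref{secprop}, Theorem~\ref{edge} in Section~\ref{secedge}, and Theorem~\ref{main} and Corollary~\ref{fbm} in Section~\ref{secmain}. The constants $C$ and those implied by $O(\cdot)$ are absolute unless a subscript says otherwise.

\section{Preliminary}\label{prelim}

Let $\CC=\{x\in C[0,T]:x(0)=0\}$. The space $\HH\subset\CC$ is the Hilbert space with reproducing kernel
\[
R(t,u)=\tfrac12\big(v(t)+v(u)-v(|t-u|)\big),
\]
and we write $R_u=R(\cdot,u)$. For $f$ of bounded variation on $[0,T]$ and $x\in\CC$, put $[f,x]=\int_0^Tf\,\dif x$ and $\hat f(\lambda)=\int_0^Te^{i\lambda t}f(t)\dif t$. The functions $Rf=\E([f,G]\,G)$ are dense in $\HH$, and $\ip{Rf,h}=[f,h]$ for $h\in\HH$. The spectral measure $\mu$ of $G$ is symmetric and integrates $(1+\lambda^2)^{-1}$. We normalize it so that
\begin{equation}\label{dual}
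\norm{Rf}^2=\norm f_\mu^2:=\frac1{2\pi}\int_\R|\hat f|^2\dif\mu,\qquad
\norm x=\sup\{[f,x]:\norm f_\mu\le1\}.
\end{equation}
For $x\in\CC$, the supremum is finite if and only if $x\in\HH$.

The Wiener integral $\ip{h,x}$ is the limit in $P_0$-probability of $[f_j,x]$, where $Rf_j\to h$. Thus $h\mapsto\ip{h,G}$ is an isonormal process. We write $(h\otimes k)x=\ip{k,x}h$. For a self-adjoint trace class operator $K=\sum\nu_je_j\otimes e_j$, with $(e_j)$ an orthonormal basis, we put $\ip{G,KG}=\sum\nu_j\ip{e_j,G}^2$.

We use the following standard facts. For (F1)--(F3) see \cite[Chapters 2, 3 and 6]{Bo}, for (F4) see \cite[Chapters 3 and 9]{Si}, and for (F5) see \cite[\S2.5]{Du}.

\begin{itemize}
\item[(F1)] Two centered Gaussian measures on $\CC$ are singular or equivalent. If they are equivalent, their Cameron--Martin spaces coincide as sets.
\item[(F2)] Let $L$ be a bounded operator on $\CC$. Then $LG\in\HH$ almost surely if and only if $L$ restricts to a Hilbert--Schmidt operator on $\HH$. In that case $\norm{LG}^2=\ip{G,L^*LG}$, and its mean is $\norm L_{HS}^2$.
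\item[(F3)] If in addition $1+L$ is invertible on $\CC$ and $L+L^*$ is of trace class, then the law of $(1+L)^{-1}G$ is equivalent to $P_0$, with density
\[
|{\det}_2(1+L)|\exp\Big(-\tfrac12\big[\ip{x,(L+L^*)x}-\tr(L+L^*)\big]-\tfrac12\norm{Lx}^2\Big).
\]
\item[(F4)] A quasi-nilpotent trace class operator has trace zero. A quasi-nilpotent Hilbert--Schmidt operator $L$ has $\det_2(1+L)=1$. For Hilbert--Schmidt $L_1,L_2$,
\[
{\det}_2\big((1+L_1)(1+L_2)\big)={\det}_2(1+L_1)\,{\det}_2(1+L_2)\,e^{-\tr L_1L_2},
\]
and $\det(1+L)=e^{\tr L}\det_2(1+L)$ if $L$ is of trace class.
\item[(F5)] (Carath\'eodory) If $\sum_{k\ge1}d_kz^k$ converges for $|z|<\rho$ and has real part at most $D$ there, then $|d_k|\le2D\rho^{-k}$.
\end{itemize}

We also need a one-term expansion for Gaussian quadratic forms. The argument is classical, and we include it because the uniformity matters.

\begin{lemma}\label{quad}
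Let $h\in\HH$, and let $K$ be self-adjoint and of trace class with $\norm K\le4$. Put
\[
Y=\ip{h,G}+\tfrac12(\ip{G,KG}-\tr K),\qquad\sigma^2=\norm h^2+\tfrac12\tr K^2,\qquad\kappa=3\ip{h,Kh}+\tr K^3 .
\]
If $\sigma\ge1$, then
\[
\sup_{x\in\R}\Big|P(Y\le\sigma x)-\Phi(x)+\frac{\kappa}{6\sigma^3}(x^2-1)\varphi(x)\Big|\le\frac C{\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $\Psi(y)=\E e^{iyY/\sigma}$ and $u=y/\sigma$. If $\nu_j$ are the eigenvalues of $K$ and $h_j$ the coordinates of $h$ in an eigenbasis, then
\[
\Psi(y)=\prod_j(1-iu\nu_j)^{-1/2}\exp\Big(-\frac{iu\nu_j}2-\frac{u^2h_j^2}{2(1-iu\nu_j)}\Big).
\]
Since $\log(1+t)\ge t/(1+t)$, we get $|\Psi(y)|\le\exp(-y^2/(2+32u^2))$. This is at most $e^{-2y^2/5}$ for $|y|\le\sigma/8$, and at most $e^{-\sigma^2/160}$ otherwise.

For $|y|\le\sigma/8$ we have $\log\Psi(y)=\sum_{k\ge2}(iu)^k\big(\frac1{2k}\tr K^k+\frac12\ip{h,K^{k-2}h}\big)$, and the $k$-th coefficient is bounded by $\frac12\sigma^24^{k-2}$. Hence $|\kappa|\le12\sigma^2$, and
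\[
D:=\log\Psi(y)+\frac{y^2}2=\frac{(iy)^3\kappa}{6\sigma^3}+O\Big(\frac{y^4}{\sigma^2}\Big)=O\Big(\frac{|y|^3}\sigma\Big),\qquad\operatorname{Re}D\le\frac{y^2}{10}.
\]
Using $|e^D-1-D|\le|D|^2e^{y^2/10}$, we find on this range
\[
\Big|\Psi(y)-e^{-y^2/2}\Big(1+\frac{(iy)^3\kappa}{6\sigma^3}\Big)\Big|\le\frac C{\sigma^2}(y^4+y^6)e^{-2y^2/5}.
\]
Ess\'een's smoothing inequality \cite[XVI.3]{Fe}, with cutoff $|y|\le\sigma^2$, completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{secprop}

On $\CC$ the operator $1+\theta V$ is invertible for every $\theta$, and $X=(1+\theta V)^{-1}G$. Put
\[
A=A_\theta=V(1+\theta V)^{-1},\qquad\text{that is,}\qquad Ax(t)=\int_0^te^{-\theta(t-u)}x(u)\,\dif u .
\]
Let $Jx(t)=x(T)-x(T-t)$. Then $J^2=1$, and $JG$ has the law of $G$ because the increments are stationary. So $J$ is a self-adjoint unitary operator on $\HH$.

\begin{lemma}\label{chi}
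Let $\theta\in\R$. If $A_\theta\HH\subset\HH$, then $\chi_\theta$ and $\chi_{-\theta}$ belong to $\HH$.
\end{lemma}

\begin{proof}
Put $\tilde A=JAJ$. On the derivative of a smooth $x\in\CC$, the operator $A$ acts by the kernel $e^{-\theta(t-u)}\mathbf 1_{u<t}$, and $\tilde A$ acts by the transposed kernel. The kernel of $2\theta A\tilde A$ is $e^{-\theta|t-u|}-e^{-\theta(t+u)}$. By density,
\begin{equation}\label{reflect}
(A+\tilde A-2\theta A\tilde A)x=[e^{-\theta\,\cdot},x]\,\chi_\theta,\qquad x\in\CC .
\end{equation}
The left side maps $\HH$ into $\HH$. So $\chi_\theta\in\HH$ unless $[e^{-\theta\,\cdot},x]=0$ for all $x\in\HH$. In that case
\[
\frac1{k!}\int_0^Tt^ke^{-\theta t}\,\dif x(t)=[e^{-\theta\,\cdot},\tilde A^kx]=0\qquad\text{for all }k\ge0,\ x\in\HH .
\]
Polynomials are dense in $C^1[0,T]$, so this would give $\HH=\{0\}$, which is excluded. Finally, $J\chi_\theta=e^{-\theta T}\chi_{-\theta}$.
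\end{proof}

\begin{lemma}\label{ranktwo}
Suppose that $V$ restricts to a Hilbert--Schmidt operator on $\HH$. Then $V$ is quasi-nilpotent, $v$ and all $\chi_\theta$ belong to $\HH$, and
\begin{equation}\label{VV}
V+V^*=\tfrac12(\chi_0\otimes v+v\otimes\chi_0),\qquad\tr(V+V^*)=T .
\end{equation}
\end{lemma}

\begin{proof}
The operator $V$ is compact and has no complex eigenvalues, so it is quasi-nilpotent. Hence $A_\theta\HH\subset\HH$, and $\chi_\theta\in\HH$ for every $\theta$ by Lemma~\ref{chi}.

Let $\bar v(t)=\int_0^tv(|y|)\dif y$, which is an odd function. Then
\[
2\int_0^tR(y,u)\,\dif y=\bar v(t)+t\,v(u)-\bar v(t-u)-\bar v(u).
\]
Since $V^*R_u(t)=VR_t(u)$, adding the same formula with $t$ and $u$ exchanged gives
\[
(V+V^*)R_u=\tfrac12\big(v(u)\chi_0+u\,v\big).
\]
Taking $u=T$ shows that $v\in\HH$. As $v(u)=\ip{v,R_u}$ and $u=\ip{\chi_0,R_u}$, the first identity in \eqref{VV} follows.

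Formula \eqref{reflect} with $\theta=0$ reads $V+JVJ=\chi_0\otimes R_T$. If $Je=\pm e$, then
\[
\ip{e,(V+V^*)e}=2\ip{e,Ve}=\ip{e,(V+JVJ)e}.
\]
Summing over an orthonormal eigenbasis of $J$ gives $\tr(V+V^*)=\ip{\chi_0,R_T}=T$.
\end{proof}

Under the hypothesis of Lemma~\ref{ranktwo}, $\HH$ contains all $V^k\chi_0$ and so has infinite dimension. For $\theta\ne0$ we use \eqref{sa} and the notation
\[
n=2\theta T,\qquad B=2\theta A=1-U,\qquad\Sigma=B+B^*,\qquad F=U^*U-1=B^*B-\Sigma .
\]
The operator $B$ is Hilbert--Schmidt and quasi-nilpotent, so the spectrum of $U$ is $\{1\}$.

\begin{lemma}\label{cayley}
Suppose that $V$ restricts to a Hilbert--Schmidt operator on $\HH$, and let $\theta\ne0$.

\textup{(i)} The norm of $U$ is attained. There are a number $r$ with $0<r\le1\le s$ and a unit vector $w\perp p$ such that
\begin{gather}
F=(s^2-1)\,p\otimes p-(1-r^2)\,w\otimes w,\label{F}\\
\tr\Sigma=n,\qquad\norm B_{HS}^2=n+s^2+r^2-2,\qquad sr=e^{-\theta T}.\label{traces}
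\end{gather}

\textup{(ii)} If $\theta>0$, then $\displaystyle\Big|s-2\theta\norm{\chi_\theta}\Big(\frac1{2\pi}\int\frac{\mu(\dif\lambda)}{\theta^2+\lambda^2}\Big)^{1/2}\Big|\le1$.

\textup{(iii)} We have $\displaystyle\Big|a-\frac{\ip{\chi_\theta,B\chi_\theta}}{\norm{\chi_\theta}^2}\Big|\le3$.
\end{lemma}

\begin{proof}
(i) A direct computation gives
\begin{equation}\label{F2}
F=-2\theta(1+\theta V^*)^{-1}(V+V^*)(1+\theta V)^{-1}.
\end{equation}
By \eqref{VV}, $F$ has finite rank, with at most one positive and at most one negative eigenvalue, counted with multiplicity. Since $U$ is invertible, this gives \eqref{F}.

Next, $A=V-\theta VA$, and $VA$ is a quasi-nilpotent trace class operator. So $\Sigma$ is of trace class, and $\tr\Sigma=n$ by (F4) and \eqref{VV}. Taking traces in $B^*B=\Sigma+F$ gives the second identity of \eqref{traces}. By (F4), $s^2r^2=\det(1+F)=\exp(\tr F-\tr B^*B)=e^{-n}$.

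(ii) We have $U^*Rf=Rf_1$, where $f_1(t)=f(t)-2\theta\int_t^Te^{-\theta(u-t)}f(u)\dif u$ on $[0,T]$. Its Fourier transform is
\[
\hat f_1(\lambda)=\hat f(\lambda)-2\theta\,\frac{\hat f(\lambda)-[f,\chi_\theta]}{\theta+i\lambda}
=-\frac{\theta-i\lambda}{\theta+i\lambda}\Big(\hat f(\lambda)-\frac{2\theta[f,\chi_\theta]}{\theta-i\lambda}\Big).
\]
The first factor on the right has modulus one. Apply the triangle inequality in $L^2(\mu)$, take the supremum over $\norm f_\mu\le1$, and use \eqref{dual}.

(iii) Put $q=Up/s$, so that $\norm q=1$ and $U^*q=sp$. We have
\[
UU^*-1=-2\theta(1+\theta V)^{-1}(V+V^*)(1+\theta V^*)^{-1},\qquad(1+\theta V)^{-1}\chi_0=\chi_\theta .
\]
By \eqref{VV}, it follows that $\norm{U^*y}=\norm y$ whenever $y\perp\chi_\theta$. Let $x=\chi_\theta/\norm{\chi_\theta}$ and write $q=\alpha x+y$ with $y\perp x$. Then $s\norm y^2=\ip{y,Up}\le\norm{U^*y}=\norm y$, so $\norm y\le1/s$. Now $1-a=s\ip{p,q}=\ip{q,Uq}$, and
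\[
\ip{q,Uq}-\ip{x,Ux}=-\norm y^2\ip{x,Ux}+\alpha\ip{x,Uy}+\ip{U^*y,q}.
\]
Each term on the right is at most $1$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Consider the following statements.
\begin{itemize}
\item[(a)] $P_{\theta_0}$ and $P_{\theta_1}$ are not singular for some $\theta_0\ne\theta_1$.
\item[(b)] $\chi_\theta\in\HH$ for some $\theta>0$.
\item[(c)] $V$ restricts to a Hilbert--Schmidt operator on $\HH$.
\end{itemize}
If (c) holds, then Lemma~\ref{ranktwo}, (F2), (F4) and (F3) with $L=\theta V$ show that all $P_\theta$ are equivalent, that $\chi_0,\chi_1,v$ and almost surely $VX$ lie in $\HH$, and that \eqref{lik} holds. It remains to prove that (a) implies (b) and that (b) implies (c).

Assume (a), with $\theta_1\ne0$. The Cameron--Martin space of $P_\theta$ is $(1+\theta V)^{-1}\HH$. By (F1), the operator $(1+\theta_0V)(1+\theta_1V)^{-1}=1+(\theta_0-\theta_1)A_{\theta_1}$ preserves $\HH$. Lemma~\ref{chi} gives (b).

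Assume (b). Let $G^j=G+W/j$, where $W$ is an independent Brownian motion and $j\ge1$. This noise has spectral measure $\mu+j^{-2}\dif\lambda$. Let $\norm\cdot_j$ be its Cameron--Martin norm. By \eqref{dual}, $\norm x_j$ increases to $\norm x\in[0,\infty]$ for every $x\in\CC$, and it is finite when $x$ is continuously differentiable. In particular $\norm{VG^j}_j<\infty$, so $G^j$ satisfies (c) by (F2). Since $\norm{\chi_\theta}_j\le\norm{\chi_\theta}$, Lemma~\ref{cayley}(ii) shows that the corresponding numbers $s_j$ are bounded in $j$. By Jensen's inequality and \eqref{traces},
\[
\E\norm{A_\theta G}_j^2\le\E\norm{A_\theta G^j}_j^2\le\frac{n+s_j^2}{4\theta^2}.
\]
Monotone convergence gives $A_\theta G\in\HH$ almost surely. So $A_\theta$ is Hilbert--Schmidt on $\HH$. It has no eigenvalues, hence $1-\theta A_\theta$ is invertible on $\HH$, and $V=A_\theta(1-\theta A_\theta)^{-1}$ is Hilbert--Schmidt.
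\end{proof}

\begin{remark}\label{krein}
Let $\mu'$ be the density of the absolutely continuous part of $\mu$, and let $\varpi$ be the standard Cauchy law. Krein's condition $\int\log\mu'\,\dif\varpi>-\infty$ implies $G\in\GG_T$ for all $T$. Indeed, $(1-i\lambda)\hat f(\lambda)$ is bounded and analytic in the upper half-plane, and equals $2[f,\chi_1]$ at $\lambda=i$. Subharmonicity of its log-modulus and Jensen's inequality give
\[
4[f,\chi_1]^2\exp\int\log\mu'\,\dif\varpi\le\int(1+\lambda^2)|\hat f|^2\mu'\,\dif\varpi\le2\norm f_\mu^2 .
\]
Hence $\chi_1\in\HH$ by \eqref{dual}.
\end{remark}

\section{Proof of Theorem \ref{edge}}\label{secedge}

In the three lemmas of this section $G\in\GG_T$, and $\theta\ne0$ may have either sign. Put
\begin{gather*}
M=\tfrac12\big(\ip{G,\Sigma G}-n\big),\qquad Q=\norm{BG}^2,\qquad\eta=\ip{p,G},\qquad\zeta=\ip{w,G},\\
m=n+(s^2-1)\eta^2,\qquad\omega=1+\eta^2,\qquad\Lambda=1+\log s .
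\end{gather*}
The variables $\eta$ and $\zeta$ are independent and standard Gaussian, and $Q>0$ almost surely.

\begin{lemma}\label{repr}
For the solution $X$ of \eqref{model},
\[
S_T=-\sgn(\theta)\frac M{\sqrt Q},\qquad Q=m+2M-(1-r^2)\zeta^2 .
\]
\end{lemma}

\begin{proof}
From $B^*B=\Sigma+F$ we get $Q=2M+n+\ip{G,FG}$. With \eqref{F} this is the second formula.

We have $VX=AG$, so $\II_T=Q/(4\theta^2)$. Also $X=G-\theta AG$, so $\ip{h,X}=\ip{(1+\theta V^*)^{-1}h,G}$. This is clear for $h=Rf$, and it extends to all $h\in\HH$ because $P_\theta$ is equivalent to $P_0$. By \eqref{VV} and \eqref{F2}, $-2\theta\ip{\chi_0,X}\ip{v,X}=\ip{G,FG}$. Therefore
\[
\hat\theta_T=\theta\,\frac{n+\ip{G,FG}}Q=\theta-\frac{2\theta M}Q,
\]
which gives the first formula.
\end{proof}

Let $\Pi=1-p\otimes p$, $b=\Pi\Sigma p$ and $K=\Pi\Sigma\Pi$. Since $\ip{p,\Sigma p}=2a$, we have
\begin{equation}\label{block}
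\Sigma=2a\,p\otimes p+b\otimes p+p\otimes b+K ,
\end{equation}
and hence
\begin{equation}\label{MY}
M=a(\eta^2-1)+Y,\qquad Y=\eta\ip{b,G}+\tfrac12\big(\ip{G,KG}-\tr K\big).
\end{equation}
The pair $(\ip{b,G},\ip{G,KG})$ is independent of $\eta$. Given $\eta$, the variable $Y$ therefore has the form of Lemma~\ref{quad}, with
\[
\sigma^2=\eta^2\norm b^2+\tfrac12\tr K^2,\qquad\kappa=3\eta^2\ip{b,Kb}+\tr K^3 .
\]
The next lemma is the key step. However large $s$ is, all the error terms in it grow only like powers of $\log s$.

\begin{lemma}\label{key}
We have $\norm K\le4$. For every $0<\rho<1$,
\begin{equation}\label{abound}
|1-a|\le\frac2\rho\log\frac s{1-\rho}.
\end{equation}
In particular $a=O(\Lambda)$. Moreover,
\begin{equation}\label{cumul}
\sigma^2=m-2a^2\eta^2+O(\Lambda\omega),\qquad\kappa=6m+O(\Lambda^3\omega).
\end{equation}
\end{lemma}

\begin{proof}
Put $N=U\Pi$ and $q=Up/s$, so that $U=N+s\,q\otimes p$. By \eqref{F}, $\norm N\le1$. Since $K=2\Pi-\Pi N-N^*\Pi$, we get $\norm K\le4$.

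For complex $|z|<1$ define
\[
g(z)=1-sz\ip{p,(1-zN)^{-1}q}=1-\sum_{k\ge1}g_kz^k,\qquad g_k=s\ip{p,N^{k-1}q},
\]
where $\ip{p,\cdot}$ is extended complex linearly. Note that $g_1=1-a$. We have
\[
(1-zU)(1-zN)^{-1}q=g(z)\,q .
\]
The spectrum of $U$ is $\{1\}$, so $1-zU$ is injective. Thus $g$ has no zero in the unit disc, and $g(z)=\exp\sum_{k\ge1}d_kz^k$. For $|z|<\rho$ we have $|g(z)|\le1+s\rho/(1-\rho)\le s/(1-\rho)$. By (F5),
\[
|d_k|\le2\rho^{-k}\log\frac s{1-\rho}.
\]
As $g_1=-d_1$, this proves \eqref{abound}. Taking $\rho=\frac12$, we also obtain
\begin{equation}\label{gk}
g_2=-d_2-\tfrac12d_1^2=-\tfrac12a^2+O(\Lambda),\qquad g_3=-d_3-d_1d_2-\tfrac16d_1^3=O(\Lambda^3).
\end{equation}

Since $\Sigma=2-U-U^*$, we have $b=-s\Pi q-N^*p$. Using $N\Pi=N$ and \eqref{gk},
\begin{equation}\label{b2}
\norm b^2=s^2-g_1^2+2g_2+\norm{N^*p}^2=s^2-2a^2+O(\Lambda).
\end{equation}
Next, $N^*q=s\Pi p=0$, so $N^*b=g_1N^*p-(N^*)^2p$. Hence
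\[
\ip{b,Nb}=-g_1g_2+g_3-g_1\norm{N^*p}^2+\ip{(N^*)^2p,N^*p}=O(\Lambda^3),
\]
and
\begin{equation}\label{bKb}
\ip{b,Kb}=2\norm b^2-2\ip{b,Nb}=2s^2+O(\Lambda^3).
\end{equation}

It remains to compute $\tr K^2$ and $\tr K^3$. By (F4), $\tr B^2=\tr B^3=0$. So \eqref{block} and \eqref{traces} give
\[
2a^2+\norm b^2+\tfrac12\tr K^2=\tfrac12\tr\Sigma^2=\norm B_{HS}^2=n+s^2+O(1).
\]
With \eqref{b2} this yields $\frac12\tr K^2=n+O(\Lambda)$, and the formula for $\sigma^2$ follows. Similarly,
\begin{align*}
\tr\Sigma^3&=6\tr(B^*B^2)=6\tr\big((\Sigma+F)B\big)\\
&=6\big(\norm B_{HS}^2+(s^2-1)a-(1-r^2)\ip{w,Bw}\big)=6n+6s^2+6as^2+O(\Lambda),
\end{align*}
because $\norm{Bw}\le1+r\le2$. On the other hand, \eqref{block}, \eqref{b2} and \eqref{bKb} give
\[
\tr\Sigma^3=8a^3+6a\norm b^2+3\ip{b,Kb}+\tr K^3=6as^2+6s^2+\tr K^3+O(\Lambda^3).
\]
Thus $\tr K^3=6n+O(\Lambda^3)$. Together with \eqref{bKb}, this gives the formula for $\kappa$.
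\end{proof}

\begin{lemma}\label{cond}
On the event $\{m>0\}$ put
\[
\varepsilon=m^{-1/2},\qquad\delta=\Lambda\omega\varepsilon,\qquad\RR=\big(\Lambda\omega+\log(2+m)\big)\varepsilon^2+\delta^3 .
\]
On this event, uniformly in $z\in\R$,
\begin{equation}\label{condexp}
P\Big(\frac M{\sqrt Q}\le z\,\Big|\,\eta\Big)=\Phi(z)+\varphi(z)\Big\{\varepsilon\big(1+a(1-\eta^2)\big)-\frac z2\,a^2\varepsilon^2(\eta^4-4\eta^2+1)\Big\}+O(\RR).
\end{equation}
\end{lemma}

\begin{proof}
The two correction terms are $O(\delta)$ and $O(\delta^2)$. So the claim is trivial if $\delta$ exceeds a fixed positive constant, and we may assume that $\delta$ is smaller than a suitable absolute constant. As $\varepsilon\le\delta$, the number $m$ is then large. Put $L=\log m$ and $\alpha=a\varepsilon(\eta^2-1)$. We have $\alpha=O(\delta)$, $\varepsilon\delta\le\RR$ and $\RR=O(\delta)$. By \eqref{cumul}, $\sigma\ge1$ and
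\begin{equation}\label{scaled}
\frac1{\varepsilon\sigma}=1+a^2\eta^2\varepsilon^2+O(\RR),\qquad\frac\kappa{6\sigma^3}=\varepsilon+O(\delta^3).
\end{equation}

Suppose first that $z^2\le4L$. The event $\{\zeta^2>2L\}$ has conditional probability at most $2\varepsilon^2$. Outside it, $m'=m-(1-r^2)\zeta^2$ lies in $[m-2L,m]$, and $Q=m'+2M>0$ by Lemma~\ref{repr}. The map $t\mapsto t/\sqrt{m'+2t}$ is an increasing bijection from $(-m'/2,\infty)$ onto $\R$. So $M/\sqrt Q\le z$ is equivalent to
\[
\varepsilon M\le\varepsilon\big(z^2+z\sqrt{z^2+m'}\big)=z+\varepsilon z^2+O(|z|L\varepsilon^2).
\]
Up to an error $O(\varepsilon^2)$, the left side of \eqref{condexp} therefore lies between the two numbers $P(\varepsilon M\le y\mid\eta)$ with $y=z+\varepsilon z^2\pm C|z|L\varepsilon^2$.

Fix either value of $y$ and put $x=(y-\alpha)/(\varepsilon\sigma)$. By \eqref{MY}, Lemma~\ref{quad} and \eqref{scaled},
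\begin{gather*}
P(\varepsilon M\le y\mid\eta)=\Phi(x)-\varepsilon(x^2-1)\varphi(x)+O(\RR),\\
x-z=\varepsilon z^2-\alpha+za^2\eta^2\varepsilon^2+O\big((1+z^2)\RR\big).
\end{gather*}
In particular $x-z=O((1+z^2)\delta)$ and $(x-z)^2=\alpha^2+O((1+z^4)\RR)$.

Since $\delta$ is small, each of $|y-z|$, $|\alpha|$ and $|(\varepsilon\sigma)^{-1}-1|$ is at most $\frac14$. Hence $|x-z|\le1+|z|/2$, and between $z$ and $x$ the first three derivatives of $\varphi$ are $O(e^{-z^2/10})$. This factor absorbs the powers of $z$ in Taylor's formula, and we get
\[
P(\varepsilon M\le y\mid\eta)=\Phi(z)+\varphi(z)\Big\{\varepsilon z^2-\alpha+za^2\eta^2\varepsilon^2-\frac z2\alpha^2-\varepsilon(z^2-1)\Big\}+O(\RR).
\]
This is the right side of \eqref{condexp}, because $(\eta^2-1)^2-2\eta^2=\eta^4-4\eta^2+1$.

For $z\ge2\sqrt L$ the main terms in \eqref{condexp} add up to $1+O(\varepsilon^2)$, and for $z\le-2\sqrt L$ they add up to $O(\varepsilon^2)$. So the remaining values of $z$ follow from the cases $z=\pm2\sqrt L$ by monotonicity.
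\end{proof}

\begin{proof}[Proof of Theorem~\ref{edge}]
Here $m=n(1+\tau\eta^2)\ge n\ge4$. We claim that $\E\RR\le C\log n/n$. The term $\varepsilon^2\log(2+m)$ obeys this bound pointwise. If $s\le n^2$, then $\Lambda=O(\log n)$, and the other terms have mean $O(n^{-1}\log n+n^{-3/2}\log^3n)$. If $s>n^2$, then $m\ge1+s^2\eta^2/2$, and their mean is at most
\[
2\Lambda^3\,\E\frac{\omega^3}{1+s^2\eta^2/2}\le\frac{C\Lambda^3}s\le\frac C{\sqrt s}\le\frac Cn .
\]
This proves the claim. Taking expectations in \eqref{condexp} now gives, uniformly in $z$,
\[
P(M/\sqrt Q\le z)=\Phi(z)+\varphi(z)\Big(\beta-\frac{\gamma z}2\Big)+O\Big(\frac{\log n}n\Big).
\]
The main terms are continuous in $z$, so the same formula holds for $P(M/\sqrt Q<z)$. Since $S_T=-M/\sqrt Q$, the theorem follows.
\end{proof}

\section{Proofs of Theorem \ref{main} and Corollary \ref{fbm}}\label{secmain}

By \eqref{lik}, $S_T$ is the signed square root of twice the maximal log-likelihood ratio. It is therefore unchanged when $G$ is multiplied by a constant, and when $(G,\theta,T)$ is replaced by $(G_{c\,\cdot},c\theta,T/c)$ with $c>0$. For $\theta>0$ we may thus take $\theta=1$. We shall use that $A_\theta\chi_\theta$ has derivative $te^{-\theta t}$.

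The following lemma provides the extremal noises.

\begin{lemma}\label{extremal}
Let $\theta=1$, $T>0$ and $u>0$. There is a noise $G\in\GG_T$ with
\[
|s-\sqrt2\,e^u|\le2,\qquad|a+2u|\le4 .
\]
\end{lemma}

\begin{proof}
For an integer $k\ge1$ put $\ell=u/k$ and
\[
\mu(\dif\lambda)=\frac{\dif\lambda}{(1+\lambda^2)(1+\ell^2\lambda^2)^k}.
\]
The corresponding noise is $G_t=\int_0^t\xi_y\,\dif y$, where $\xi$ is stationary and $k$ times differentiable in mean square. The variable
\[
\Xi=2(1+\ell)^k\,(1-\ell\partial_t)^k\xi_t\big|_{t=0}
\]
belongs to the closed linear span of $\{G_t:0\le t\le T\}$. For $t\ge0$,
\[
\E(\Xi\,\xi_t)=\frac{(1+\ell)^k}{\pi}\int_\R\frac{e^{-i\lambda t}\,\dif\lambda}{(1+\lambda^2)(1+i\ell\lambda)^k}=e^{-t},
\]
since the only pole in the lower half-plane is $\lambda=-i$. So $\chi_1=\E(\Xi\,G)\in\HH$, and $G\in\GG_T$ by Proposition~\ref{prop}.

Every $h\in\HH$ has the form $\E(\Xi'G)$ with $\Xi'$ in the same span. Hence
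\[
\ip{\chi_1,h}=\E(\Xi\,\Xi')=2(1+\ell)^k\,(1-\ell\partial_t)^kh'(t)\big|_{t=0}.
\]
Taking $h'(t)=e^{-t}$ and then $h'(t)=te^{-t}$, we obtain
\[
\norm{\chi_1}^2=2(1+\ell)^{2k},\qquad\frac{\ip{\chi_1,B\chi_1}}{\norm{\chi_1}^2}=-\frac{2u}{1+\ell}.
\]
Let $k\to\infty$ with $u$ fixed. These two numbers tend to $2e^{2u}$ and $-2u$, and by dominated convergence
\[
\frac1{2\pi}\int\frac{\mu(\dif\lambda)}{1+\lambda^2}\longrightarrow\frac1{2\pi}\int\frac{\dif\lambda}{(1+\lambda^2)^2}=\frac14 .
\]
By Lemma~\ref{cayley}(ii) and (iii), every sufficiently large $k$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(i)}]
Since $s^2=1+n\tau\le n(1+\tau)$, inequality \eqref{abound} gives
\[
|a|\le\rho^{-1}\big(\log n+\log(1+\tau)\big)+C_\rho,\qquad0<\rho<1 .
\]
As $\tau\to\infty$ we have $\psi_1(\tau)=O(\tau^{-1/2}\log\tau)$ and $\psi_2(\tau)=O(\tau^{-1/2})$. So $|\psi_j(\tau)|(1+\log(1+\tau))^2$ is bounded for $j=1,2$. Consequently, for all $G\in\GG_T$,
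\begin{equation}\label{betagamma}
\sqrt n\,|\beta|\le\rho^{-1}c_1\log n+C_\rho,\qquad n|\gamma|\le\rho^{-2}c_2\log^2n+C_\rho\log n .
\end{equation}
Theorem~\ref{edge} now yields
\begin{equation}\label{Deltas}
\Delta=\frac{|\beta|}{\sqrt{2\pi}}+O\Big(\frac{\log^2n}n\Big),\qquad\Delta_z=|\gamma|\,z\varphi(z)+O\Big(\frac{\log n}n\Big).
\end{equation}
In the second formula the terms with $\beta$ cancel because $\varphi$ is even. Taking $\rho=\frac12$ in \eqref{betagamma} proves \eqref{upper}. Letting $n\to\infty$ and then $\rho\to1$ proves the upper halves of \eqref{sharp}.

For the lower halves, let $j\in\{1,2\}$ and choose $\tau_j>0$ with $|\psi_j(\tau_j)|=c_j$. For large $n$, apply Lemma~\ref{extremal} with $2e^{2u}=\tau_jn$. The resulting noises satisfy $\tau\to\tau_j$ and $a=-\log n+O(1)$. For $j=1$ this gives $|\beta|\sim c_1\log n/\sqrt n$, and for $j=2$ it gives $|\gamma|\sim c_2\log^2n/n$. We conclude by \eqref{Deltas}.
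\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(ii)}]
By \eqref{traces}, $s\ge e^{|\theta|T}\ge e^2$. So $\Lambda\ge3$ and $|n|\le2\Lambda$. Let $\Omega=\{|\eta|\ge2\Lambda/s\}$, whose complement has probability $O(\Lambda/s)$. On $\Omega$ we have $|m-s^2\eta^2|\le2\Lambda+\eta^2\le\frac12s^2\eta^2$, and therefore
\[
\varepsilon=\frac1{s|\eta|}+O\Big(\frac{\Lambda\omega}{s^3|\eta|^3}\Big),\qquad\delta=O\Big(\frac{\Lambda\omega}{s|\eta|}\Big),\qquad\log(2+m)=O(\Lambda\omega).
\]
Thus both $\RR$ and the second correction term in \eqref{condexp} are $O(\delta^2+\delta^3)$ on $\Omega$. Integration against the Gaussian density gives
\[
\E\big[(\delta^2+\delta^3)\mathbf 1_\Omega\big]=O\Big(\frac\Lambda s\Big),\qquad
\E\big[|\eta|^{-1}\mathbf 1_\Omega\big]=\sqrt{\frac2\pi}\,\log\frac s\Lambda+O(1).
\]
Since $a=O(\Lambda)$, it follows that
\[
\E\big[\varepsilon\big(1+a(1-\eta^2)\big)\mathbf 1_\Omega\big]=\sqrt{\frac2\pi}\,\frac as\log\frac s\Lambda+O\Big(\frac\Lambda s\Big).
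\]
Here $S_T=M/\sqrt Q$, so Lemma~\ref{cond} gives
\begin{equation}\label{Deltaneg}
\Delta=\frac{|a|}{\pi s}\log\frac s\Lambda+O\Big(\frac\Lambda s\Big).
\end{equation}
By \eqref{abound},
\[
\Delta\le\frac2{\pi\rho}\,\frac{\log^2s}s+C_\rho\frac{\log s}s .
\]
The right side decreases on $s\ge e^2$, so we may replace $s$ by $e^{|\theta|T}$. Taking $\rho=\frac12$ proves the stated inequality. Letting $\theta T\to-\infty$ and then $\rho\to1$ proves the upper half of \eqref{sharpneg}.

For standard Brownian motion $v=\chi_0$, so $F\ge0$ by \eqref{VV} and \eqref{F2}. Hence $r=1$ and $s=e^{|\theta|T}$. By Lemma~\ref{cayley}(iii),
\[
a=2\theta\,\frac{\int_0^Tte^{-2\theta t}\,\dif t}{\int_0^Te^{-2\theta t}\,\dif t}+O(1)=2\theta T+O(1).
\]
Now \eqref{Deltaneg} gives $\Delta\sim\frac2\pi(\theta T)^2e^{-|\theta|T}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fbm}]
By scaling we may take $\theta=1$, $T\ge2$ and $\mu(\dif\lambda)=|\lambda|^{1-2H}\dif\lambda$. For every $H\in(0,1)$, both $|\lambda|^{1-2H}$ and $|\lambda|^{2H-1}$ are at most $|\lambda|+|\lambda|^{-1}$.

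Fix a smooth $f_0$ supported in $(0,1)$ with $\int f_0=0$ and $\int f_0(t)e^{-t}\dif t=1$. Since $\hat f_0(0)=0$, we have $\norm{f_0}_\mu\le C$. So $\norm{\chi_1}\ge1/C$ by \eqref{dual}.

Let $h$ be $\chi_1$ or $A_1\chi_1$. Fix a Schwartz function $f_1$ on $\R$ with $\int f_1=0$ that equals $e^{-t}$, respectively $te^{-t}$, for $t\ge0$. Let $\hat f_1$ be its Fourier transform over $\R$. For $f$ of bounded variation on $[0,T]$, Plancherel's formula and the Cauchy--Schwarz inequality give
\[
[f,h]=\int_0^Tff_1\,\dif t\le\norm f_\mu\Big(\frac1{2\pi}\int|\hat f_1|^2|\lambda|^{2H-1}\dif\lambda\Big)^{1/2}\le C\norm f_\mu .
\]
So $\norm{\chi_1}$ and $\norm{A_1\chi_1}$ are bounded uniformly in $H$ and $T$. In particular $G\in\GG_T$.

Lemma~\ref{cayley}(iii) now shows that $|a|\le C$. Hence $|\beta|\le C/\sqrt n$, and \eqref{Deltas} gives the first assertion. For fixed $H$, Lemma~\ref{cayley}(ii) shows that $s$ is bounded in $T$. Then $\tau\to0$ and $\sqrt n\,\beta\to1$, so \eqref{Deltas} gives $\Delta\sim(2\pi n)^{-1/2}=(4\pi\theta T)^{-1/2}$.
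\end{proof}

\end{document}
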